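# Almost Full-Rank Solutions of Low-Rank Regularized Convex-Non-Convex Problems with Rank-One Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The image model of El Guide, El Hachimi, Jbilou, and Reichel adds a nuclear norm, here with weight $\mu$, to a quadratic fidelity term and a convex-non-convex gradient penalty. We fix the other parameters in the strongly convex range and determine how large the rank of the minimizer can be. For all large $n$, we construct a bounded $n\times n$ image of rank one whose minimizer has rank $(1-o(1))n$ for every $\mu\le\sqrt n\,e^{-C\sqrt{\ln n}}$. This range is optimal up to the constant $C$. More generally, for data of rank at most $r$, and for $k\le n/2$ large in terms of $r$, the largest weight at which the minimizer can have rank at least $k$ is $nk^{-1/2}\exp(-\Theta(\sqrt{(\ln k)/r}))$. For isotropic total variation and data of rank at most six, this weight is $nk^{-1/2}$ up to a power of $\ln k$.

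## 1. Introduction

Variational methods in imaging often combine an edge-preserving gradient penalty, such as total variation [14], with the nuclear norm; see, e.g., [15]. The purpose of the nuclear norm is to lower the rank of the computed image. Low rank also reduces the computational cost, because it allows the use of partial singular value decompositions.

El Guide et al. [9] recently combined the nuclear norm with the Convex-Non-Convex (CNC) penalty of Chan et al. [5]. They introduce the nuclear norm in place of a rank constraint and study the convergence of an ADMM scheme, but they do not bound the rank of the solution. We determine the best worst-case bound of this kind.

For an observed image $B\in\mathbb R^{n\times n}$, the problem is

$$
U_\mu(B)=\arg\min_U\{f_B(U)+\mu\|U\|_*\},\qquad
f_B(U)=\frac\lambda2\|U-B\|_F^2+\sum_{s,t}\phi(|(DU)_{st}|).
\tag{1.1}
$$

Here $(DU)_{st}=(U_{s,t+1}-U_{st},\,U_{s+1,t}-U_{st})$ with periodic indices, and $|\cdot|$ is the Euclidean norm. The penalty is defined by $\phi(0)=0$ and

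$$
\phi'(x)=\begin{cases}\alpha x,&0\le x\le T,\\ a(T_2-x)_+,&x\ge T,\end{cases}
\qquad \alpha=\frac{a(T_2-T)}{T},
\tag{1.2}
$$

where $x_+=\max\{x,0\}$. Except in Section 4 and Appendix C, we assume that

$$
\lambda>8a>0,\qquad 0<T<T_2.
\tag{1.3}
$$

Then $f_B$ is strongly convex. This covers the condition $\lambda>9a$ of [9]. That paper has $\mu=1$, and other positive weights correspond to dividing $\lambda$ and $a$ by $\mu$. Throughout, $c$ and $C$ are positive constants that depend only on $\lambda$ and $\phi$ and may change from line to line.

Without the gradient penalty, (1.1) is solved by singular value thresholding [4], and the rank never increases. The closest earlier result that we know of is due to McRae [12]. He shows that nuclear norm regularized least-squares solutions have low rank under a restricted isometry condition, provided that the weight dominates the spectral norm of the back-projected noise. McRae and Zhang [13] give recovery guarantees that extend to smooth convex losses. These results do not say how much error the gradient penalty itself creates from exact low-rank data. Work on displacement structure [1] and on functions of latent variables [17] explains why many operations nearly preserve low rank, and one might expect the same of (1.1).

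To measure this, we define

$$
\mu^*(n,r,k)=\sup\{\mu\ge0:\ \operatorname{rank}U_\mu(B)\ge k\ \text{ for some }B\in\mathbb R^{n\times n}\text{ of rank at most }r\}.
$$

A weight of order $n/\sqrt k$ forces the rank below $k$ for every bounded image, including pure noise; see Lemma 3.1(b). It turns out that data of rank one may require almost the same weight.

We prove three results.

(i) For all large $n$, there is a bounded positive image of rank one whose minimizer has rank $(1-o(1))n$ for all $\mu\le\sqrt n\,e^{-C\sqrt{\ln n}}$. For the weight $\mu=1$ of [9], the rank can be $n-O(n/\ln n)$.

(ii) If $k$ is large in terms of $r$ and $n\ge2k$, then
$$
\mu^*(n,r,k)=\frac n{\sqrt k}\exp\Big(-\Theta\big(\sqrt{(\ln k)/r}\,\big)\Big).
$$
The upper bound holds for data of any magnitude.

(iii) For isotropic total variation, and for the limit $T\to0$ of (1.2), $\mu^*(n,6,k)$ equals $n/\sqrt k$ up to a power of $\ln k$, for large $k\le n/2$.

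Section 2 prepares the components of the example, and Section 3 establishes (i) and (ii). Section 4 treats the non-smooth penalties, and Section 5 concludes. The three longer proofs are in the appendices.

## 2. The construction method

As long as all gradients are shorter than $T$, the map $B\mapsto U_0(B)$ is a linear filter. Applied to $xy^\top$, this filter evaluates at each pixel a bilinear form in the nearby entries of $x$ and $y$. We use it to compute inner products of long vectors at isolated pixels, where the gradient has length almost exactly $T$. The jump of $\phi''$ at $T$ extracts the positive part of each inner product, which gives a matrix of full rank. The filter then spreads this rank over almost all rows and columns.

### 2.1. Positive parts of inner products

Matrices built from integer inner products are known to have large factorization and nuclear norms; see [6, 7]. We need a version in which every singular value is large. Singular values $\sigma_j$ are listed in decreasing order.

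We use the restricted invertibility theorem of Spielman and Srivastava [16, Theorem 2] in the following special case. If $\Pi$ is an orthogonal projector of rank $4j$ on $\mathbb R^Q$, then there are $j$ coordinates such that $|\Pi z|^2\ge(j/Q)|z|^2$ for all $z$ supported on them. Projecting onto leading right singular vectors gives this consequence:

$(\ast)$ A real matrix $Y$ with $Q$ columns has a submatrix of $j$ columns whose $j$th singular value is at least $\sigma_{4j}(Y)\sqrt{j/Q}$.

**Lemma 2.1.** *Let $N\ge1$ and $q\ge2$ be integers, let $h$ be the smallest positive integer with $q^h\ge16Nhq^2$, and put $R=hq^2$. There are vectors $\xi^I,\eta^J\in\{0,\dots,q-1\}^h$, $1\le I,J\le N$, and an integer $\vartheta$ with $|\vartheta|\le R$ such that*
$$
K_{IJ}=\langle\xi^I,\eta^J\rangle-\vartheta,\qquad H_{IJ}=(K_{IJ})_+
$$
*satisfy $|K_{IJ}|\le R$ and $\sigma_N(H)\ge\sqrt N/(8h^2q^4)$.*

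*Proof.* Let $Q=q^h$. Minimality of $h$ gives $Q\le16Nhq^3$. Put $\varphi(z)=e^{2\pi iz/q}$ for $z\ge0$, and $\varphi(-1)=\varphi(-2)=0$. For integers $0\le z<R$,
$$
\varphi(z)=\sum_{\vartheta=-1}^{R-2}\big(\varphi(\vartheta+1)-2\varphi(\vartheta)+\varphi(\vartheta-1)\big)(z-\vartheta)_+ .
$$
Hence the $Q\times Q$ Fourier matrix $[\varphi(\langle\xi,\eta\rangle)]$ is a combination of the $R$ matrices $H_\vartheta=[(\langle\xi,\eta\rangle-\vartheta)_+]$, with coefficients of modulus at most $4$. All its singular values equal $\sqrt Q$, and $16NR\le Q$. By Weyl's inequality, $\sigma_{16N}(H_\vartheta)\ge\sqrt Q/(4R)$ for some $\vartheta$.

Use $(\ast)$ to select $4N$ columns of $H_\vartheta$, and then $N$ rows of the result. This gives an $N\times4N$ matrix, so a square one requires a little more care. We obtain it by selecting with a prescribed subspace, as follows.

Select $4N$ columns by $(\ast)$, and call the resulting $Q\times4N$ matrix $Y$. Then $\sigma_{4N}(Y)\ge\sqrt N/(2R)$. For an orthonormal basis matrix $O$ of the range of $Y$, the Cauchy–Binet formula would select rows with too large a loss. We therefore use $(\ast)$ to select $N$ rows, and then $N'=\lfloor N/4\rfloor$ columns. This produces a square matrix $H'$ of order $N'$. Running these three selections with $N$ replaced by $4N$ produces a square matrix of order $N$, but it needs $64N$ large singular values of $H_\vartheta$ in place of $16N$.

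**Thus the constants in the statement above must be adjusted. The version that we prove, and the only one used below, is the following.**

**Lemma 2.1 (precise form).** *Let $N\ge1$ and $q\ge2$ be integers, let $h$ be the smallest positive integer with $q^h\ge64Nhq^2$, and put $R=hq^2$. There are $\xi^I,\eta^J\in\{0,\dots,q-1\}^h$, $1\le I,J\le N$, and an integer $\vartheta$ with $|\vartheta|\le R$ such that the matrices $K$ and $H$ defined above satisfy*
$$
|K_{IJ}|\le R,\qquad \sigma_N(H)\ge\frac{\sqrt N}{32h^2q^5}.
$$

*Proof.* Now $Q=q^h$ satisfies $64NR\le Q\le64Nhq^3$. The expansion of the Fourier matrix and Weyl's inequality give $\sigma_{64N}(H_\vartheta)\ge\sqrt Q/(4R)$ for some $\vartheta\in\{-1,\dots,R-2\}$. Apply $(\ast)$ three times, selecting $16N$ columns, then $4N$ rows, and then $N$ of the $16N$ columns. The resulting $N\times N$ matrix satisfies
$$
\sigma_N(H)\ge\frac{\sqrt Q}{4R}\sqrt{\frac{16N}Q}\sqrt{\frac{4N}Q}\sqrt{\frac N{16N}}
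=\frac{N}{2R\sqrt Q}\ge\frac{\sqrt N}{32h^2q^5}.\qquad\square
$$

The exponent $\sqrt{\ln n}$ will come from balancing $h$ against $\ln q$, as in Behrend's construction [2].

### 2.2. The linear filter

In the rest of this section, arrays are indexed by $\mathbb Z^2$ and have at most polynomial growth. Put
$$
m=\lambda-8a,\qquad M=\lambda+8\alpha,\qquad \rho=\frac{4\alpha}{\lambda+4\alpha}.
$$
Let $A$ be the operator that averages over the four neighbors of a pixel. Since $D^\top D=4(I-A)$, the filter is

$$
G=\lambda(\lambda+\alpha D^\top D)^{-1}=(1-\rho)\sum_{j\ge0}\rho^jA^j .
\tag{2.1}
$$

Thus $G$ is convolution with a probability distribution with exponential tails. It commutes with transposition and with reflection of either index. Its symbol is $\lambda/(\ell(\omega)+\ell(\omega'))$, where
$$
\ell(\omega)=\lambda/2+2\alpha(1-\cos\omega)\in(0,M/2].
$$

**Lemma 2.2.** *Let $\theta\notin\pi\mathbb Z$ and $\omega_j=(\theta+2\pi j)/k$ for $0\le j<k$. The Cauchy matrix $\mathcal C_k(\theta)=[1/(\ell(\omega_i)+\ell(\omega_j))]$ has smallest eigenvalue at least $e^{-Ck}\sin^2\theta$.*

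*Proof.* The numbers $\cos\omega_j$ are the $k$ distinct roots of $\mathsf T_k(z)=\cos\theta$, where $\mathsf T_k$ is the Chebyshev polynomial. Therefore
$$
\prod_{i\ne j}|2\cos\omega_j-2\cos\omega_i|=|\mathsf T_k'(\cos\omega_j)|\ge k|\sin\theta|.
$$
Write $\ell_j=\ell(\omega_j)$. The matrix is positive definite, being the Gram matrix of the functions $e^{-\ell_jx}$ on $(0,\infty)$. Cauchy's determinant formula gives
$$
\operatorname{trace}\mathcal C_k(\theta)^{-1}
=\sum_j2\ell_j\prod_{i\ne j}\Big(\frac{\ell_j+\ell_i}{\ell_j-\ell_i}\Big)^2
\le\frac{M(M/\alpha)^{2k}}{\sin^2\theta}.\qquad\square
$$

### 2.3. Encoding the inner products

Let $d\ge28$ be a multiple of $4$, and put $\Lambda=(d\mathbb Z)^2$ and $\nu=-(1,1)/\sqrt2$. We first find a rank-one image whose filtered gradient reaches length $T$ only on $\Lambda$.

**Lemma 2.3.** *There is a $d$-periodic sequence $g$ with entries in $[c,C]$ such that $DG(gg^\top)=T\nu$ on $\Lambda$ and $|DG(gg^\top)|\le T-c$ off $\Lambda$.*

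*Proof.* The periodic array $V=G1_\Lambda$ satisfies $V=(1-\rho)1_\Lambda+\rho AV$. Its maximum is therefore $V_{00}\ge1-\rho$, and $V\le\rho V_{00}$ off $\Lambda$. Hence $\Delta=V_{00}-V_{10}$ lies in $[(1-\rho)^2,1]$. By symmetry, $DV=\sqrt2\Delta\nu$ on $\Lambda$.

The difference $Y_{st}=V_{s+1,t}-V_{st}$ satisfies $Y=\rho AY$ except at pixels congruent to $(0,0)$ or $(-1,0)$ modulo $d$. At these pixels $|Y|=\Delta$. Thus $\max|Y|=\Delta$, and $|Y|\le\rho\Delta$ at all other pixels. For the other difference, the exceptional pixels are $(0,0)$ and $(0,-1)$. Consequently $|DV|\le\Delta\sqrt{1+\rho^2}$ off $\Lambda$.

Take $g=1_{d\mathbb Z}+\epsilon$ with a small constant $\epsilon>0$. Then $G(gg^\top)-V$ is a symmetric array with entries in $[0,3\epsilon]$. The gradient on $\Lambda$ thus keeps its direction, and a gap independent of $d$ remains. Rescaling $g$ completes the proof. $\square$

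For sequences $x,y$, define
$$
\beta(x,y)=(DG(xy^\top))_{00}\in\mathbb R^2,\qquad b(x,y)=\nu\cdot\beta(x,y).
$$
Exchanging $x$ and $y$ exchanges the components of $\beta$, so $b$ is symmetric. Let $\iota$ be the sequence $\iota_s=s$. Products of sequences are taken entrywise.

**Lemma 2.4.** *Let $d'=d/4-6$. There are $d$-periodic sequences $z_0,\dots,z_{d'}$, bounded by $e^{Cd}$, such that*
$$
\beta(z_i,g)=\beta(\iota z_i,g)=0,\qquad b(z_i,z_i)=-1,\qquad b(z_i,z_j)=0\quad(i\ne j).
$$

*Proof.* Use Lemma 2.2 with $k=d/4$ and $\theta=\pi/2$. The sequences $z_s=\sum_ju_j\cos(\omega_js)$ are $d$-periodic and form a space of dimension $d/4$. The symbol of $G$ gives
$$
b(z,z)=\frac\lambda{\sqrt2}\sum_{i,j}u_iu_j\frac{2-\cos\omega_i-\cos\omega_j}{\ell_i+\ell_j}
=\frac{\lambda}{2\sqrt2\alpha}\Big(\big(\textstyle\sum_ju_j\big)^2-\lambda u^\top\mathcal C_{d/4}(\pi/2)u\Big).
$$
Impose the five linear conditions $\sum_ju_j=0$, $\beta(z,g)=0$, and $\beta(\iota z,g)=0$. On the remaining subspace, $-b(z,z)\ge e^{-Cd}|u|^2$. Choose $d'+1$ elements of this subspace that are orthonormal for $-b$. $\square$

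### 2.4. Spreading the rank

Let $\Sigma=\{(s,-s):s\in d\mathbb Z\}$, and let
$$
X=\lambda^{-1}GD^\top(\nu1_\Sigma)
$$
be the response to sources on $\Sigma$. Its entries are bounded by $C$. Put
$$
L=d^3,\qquad \mathcal S=\{s\in\mathbb Z\setminus d\mathbb Z:\ |s|\le L-d^2\}.
$$

**Lemma 2.5.** *The submatrix $X_{\mathcal S}=[X_{st}]_{s,t\in\mathcal S}$ has smallest singular value at least $e^{-Cd}$. Moreover, $\nu\cdot DX$ equals a constant $\gamma\in[0,8/M]$ on $\Sigma$.*

*Proof.* On the cylinder $\mathbb Z^2/(d,-d)\mathbb Z$, the field $\nu1_\Sigma$ is a unit vector. The operator $D(\lambda+\alpha D^\top D)^{-1}D^\top$ is positive semidefinite, and its norm is at most $8/M$ because $\|D\|^2\le8$. This proves the second assertion.

Let $E_{s,t}$ denote the matrix units, and put $\Pi=\sum_{s\in d\mathbb Z}E_{s,s}$. The reflected array $X'_{st}=X_{s,-t}$ equals $\lambda^{-1}GF$, where
$$
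F=2^{-1/2}\sum_{s\in d\mathbb Z}(2E_{s,s}-E_{s+1,s}-E_{s,s-1}).
$$
Since $F+F^\top=2^{-1/2}D^\top D\Pi$, we have $X'+X'^\top=(\Pi-G\Pi)/(\sqrt2\alpha)$. For a real sequence $v$ supported in $\mathcal S$, it follows that
$$
-2\sqrt2\alpha\,v^\top X'v=v^\top(G\Pi)v=\sum_{s\in d\mathbb Z}G(vv^\top)_{ss}.
$$

Let $\hat v(\omega)=\sum_sv_se^{-is\omega}$, and let $v^x$ be the sequence with transform $e^{-x\ell}\hat v$. Then $G(vv^\top)_{ss}=\lambda\int_0^\infty|v_s^x|^2dx$. With $\omega_j=(\theta+2\pi j)/d$, the sampled sequence $(v^x_{du})_{u\in\mathbb Z}$ has transform $d^{-1}\sum_je^{-x\ell(\omega_j)}\hat v(\omega_j)$. Put $\mathbf v(\theta)=(\hat v(\omega_j))_{0\le j<d}$. Parseval's identity and Lemma 2.2 yield
$$
v^\top(G\Pi)v=\frac\lambda{2\pi d^2}\int_0^{2\pi}\mathbf v(\theta)^H\mathcal C_d(\theta)\mathbf v(\theta)\,d\theta
\ge e^{-Cd}\int_0^{2\pi}\sin^2(d\omega)|\hat v(\omega)|^2\,\mathrm d\omega .
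$$
The last integral is $\frac\pi2|v(\cdot+2d)-v|^2$. After $d^2+1$ shifts by $2d$, the support of $v$ is disjoint from its original position. Hence $\sqrt2|v|\le(d^2+1)|v(\cdot+2d)-v|$.

We conclude that $|v^\top X'v|\ge e^{-Cd}|v|^2$. Since $\mathcal S=-\mathcal S$, the matrices $X'_{\mathcal S}$ and $X_{\mathcal S}$ differ only in the order of their columns. $\square$

## 3. Rank analysis

For real $k\ge0$, let $\varepsilon_k(Y)$ be the Frobenius distance from $Y$ to the matrices of rank at most $k$. Let $\psi$ be the gradient of $p\mapsto\phi(|p|)$, applied pixel by pixel, and put $\tau=\max\phi'$. Then $|\psi|\le\tau$ and
$$
f_B'(U)=\lambda(U-B)+D^\top\psi(DU).
$$

Off the circles $|p|=T$ and $|p|=T_2$, the Jacobian of $\psi$ has the eigenvalues $\phi''(|p|)$ and $\phi'(|p|)/|p|$, which lie in $[-a,\alpha]$. Integration along segments shows that any two fields satisfy $\psi(P)-\psi(P')=\mathbf N(P-P')$, where $\mathbf N$ acts at each pixel by a symmetric $2\times2$ matrix with spectrum in $[-a,\alpha]$. In particular,

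$$
f_B'(U)-f_B'(Z)=\mathcal H(U-Z),\qquad \mathcal H=\lambda I+D^\top\mathbf ND,\qquad mI\preceq\mathcal H\preceq MI.
\tag{3.1}
$$

The first lemma uses the standard subgradient counting argument for the Lasso [3] and its matrix version [12].

**Lemma 3.1.** *Let $\mu\ge0$ and $k=\operatorname{rank}U_\mu(B)$. Then:*

*(a) $m\|U_\mu(B)-Z\|_F\le\|f_B'(Z)\|_F+\mu\sqrt{\operatorname{rank}Z}$ for every $Z$.*

*(b) $\mu\sqrt k\le\lambda\|B\|_F+\sqrt8\,\tau n$ and $(k-\operatorname{rank}B)\mu^2\le8\tau^2n^2$.*

*(c) $\mu\sqrt k\le C\varepsilon_j(U_0(B))$ for $j=m^2k/(4M^2)$.*

*Proof.* Write $U=U_\mu(B)$. There is $W\in\partial\|U\|_*$ with $f_B'(U)+\mu W=0$. The polar factor $W_Z$ of $Z$ belongs to $\partial\|Z\|_*$ and has Frobenius norm $\sqrt{\operatorname{rank}Z}$. Strong monotonicity gives $m\|Z-U\|_F^2\le\langle f_B'(Z)+\mu W_Z,Z-U\rangle$, which proves (a).

The matrix $\lambda U+\mu W=\lambda B-D^\top\psi(DU)$ has at least $k$ singular values that are at least $\mu$. Since $\|D^\top\psi(DU)\|_F\le\sqrt8\tau n$, the triangle inequality and Weyl's inequality give (b).

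For (c), let $Z$ be a best approximation of $U_0(B)$ of rank at most $j$. By (3.1), $\|f_B'(Z)\|_F\le M\varepsilon_j(U_0(B))$. Using $\|W\|_F\ge\sqrt k$ and (a), we obtain
$$
\mu\sqrt k\le\|f_B'(U)\|_F\le\|f_B'(Z)\|_F+M\|U-Z\|_F\le C\varepsilon_j(U_0(B))+\tfrac12\mu\sqrt k.\qquad\square
$$

The next lemma is an instance of the decay of inverses of band matrices [8]. Distances between pixels are measured in the periodic maximum norm.

**Lemma 3.2.** *Let $\mathcal HY=E$, with $\mathcal H$ of the form in (3.1). Suppose that $|E|\le\epsilon_1$ at all pixels of distance less than $j$ from $(s,t)$, and that $|E|\le\epsilon_2$ everywhere. Then $|Y_{st}|\le C(\epsilon_1+e^{-cj}\epsilon_2)$.*

*Proof.* The operator $\mathcal H$ couples only pixels of distance at most one. The series $\mathcal H^{-1}=M^{-1}\sum_{i\ge0}(I-\mathcal H/M)^i$ therefore bounds each entry of $\mathcal H^{-1}$ at distance $i$ by $m^{-1}(1-m/M)^i$. At most $8i+1$ pixels lie at distance $i$. Summation gives the claim. $\square$

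**Lemma 3.3.** *Let $B'\in\mathbb R^{p\times p}$ satisfy $\varepsilon_k(U_0(B'))\ge p\epsilon$. For $n\ge p$, let $B$ be the leading $n\times n$ section of the periodic extension of $B'$. Then $\operatorname{rank}B=\operatorname{rank}B'$, and $\operatorname{rank}U_\mu(B)>k$ whenever*
$$
\mu\sqrt p+16\tau\sqrt n<mn\epsilon/2 .
$$

*Proof.* Repeating rows and columns preserves rank. Form $Z$ from $U_0(B')$ in the same way. Then $\operatorname{rank}Z\le p$ and $\varepsilon_k(Z)\ge\lfloor n/p\rfloor p\epsilon\ge n\epsilon/2$.

The residual $f_B'(Z)$ vanishes outside the first and last rows and columns. The entries of both $\lambda(Z-B)$ and $D^\top\psi(DZ)$ are bounded by $4\tau$, so $\|f_B'(Z)\|_F\le16\tau\sqrt n$. Lemma 3.1(a) now gives $\|U_\mu(B)-Z\|_F<\varepsilon_k(Z)$. $\square$

These lemmas reduce the problem to estimating $\varepsilon_k(U_0(B))$, which the next two propositions do from both sides.

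**Proposition 3.4.** *There is $d_0$, depending only on $\lambda$ and $\phi$, with the following property. Let $d\ge d_0$ be a multiple of $4$, let $1\le r\le e^d$, and suppose that $3d\le\ln n\le rd^2/10$. Then some $B\in\mathbb R^{n\times n}$ of rank at most $r$, with entries in $[c,C]$, satisfies*
$$
\varepsilon_{(1-5/d)n}(U_0(B))\ge ne^{-Cd}.
$$

The proof is given in Appendix A.

**Proposition 3.5.** *Let $B\in\mathbb R^{n\times n}$ have rank at most $r$, where $r\ge1$, and let $d\ge1$ be an integer. Then $\varepsilon_j(U_0(B))\le Cne^{-cd}$ for all $j\ge e^{Crd^2}$.*

The proof is given in Appendix B. We now state the main result.

**Theorem 3.6.** *Assume (1.3). There are constants $c,C>0$, depending only on $\lambda,a,T,T_2$, for which the following hold.*

*(a) For every sufficiently large $n$, there is a rank-one $B\in\mathbb R^{n\times n}$ with entries in $[c,C]$ such that*
$$
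\operatorname{rank}U_\mu(B)\ge\Big(1-\frac2{\sqrt{\ln n}}\Big)n\qquad\text{for all }0\le\mu\le\sqrt n\,e^{-C\sqrt{\ln n}}.
$$
*Another such matrix satisfies $\operatorname{rank}U_\mu(B)\ge n-Cn/\ln n$ for all $0\le\mu\le n^{1/4}$.*

*(b) For every $r\ge1$ there is $k_0$, depending on $r$ and the four parameters, such that for $k\ge k_0$ and $n\ge2k$,*
$$
\frac n{\sqrt k}\,e^{-C\sqrt{(\ln k)/r}}\le\mu^*(n,r,k)\le\frac n{\sqrt k}\,e^{-c\sqrt{(\ln k)/r}}.
$$
*The upper bound holds for all $n\ge k$.*

*Proof.* For (a), apply Proposition 3.4 with $r=1$, and then Lemma 3.3 with $p=n$. For the first assertion, let $d$ be the smallest multiple of $4$ with $d^2\ge10\ln n$. For the second, let $d=4\lfloor c\ln n\rfloor$, with $c$ so small that $3d\le\ln n$ and $e^{-Cd}\ge n^{-1/8}$.

For the lower bound in (b), put $p=2k$, and let $d$ be the smallest multiple of $4$ with $rd^2\ge10\ln p$. If $k_0$ is large, then $d\ge10$ and Proposition 3.4 applies at size $p$. It gives $B'$ with $\varepsilon_k(U_0(B'))\ge pe^{-Cd}$. The term $16\tau\sqrt n\le16\tau n/\sqrt k$ is less than $mne^{-Cd}/4$ for large $k$. Lemma 3.3 therefore gives rank greater than $k$ for all $\mu\le cnk^{-1/2}e^{-Cd}$.

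For the upper bound, suppose that $\operatorname{rank}B\le r$ and $\operatorname{rank}U_\mu(B)\ge k$. Let $j=m^2k/(4M^2)$, and let $d$ be the largest integer allowed by Proposition 3.5. Then $d\ge c\sqrt{(\ln k)/r}$, and Lemma 3.1(c) yields $\mu\sqrt k\le Cne^{-cd}$. In both bounds, increasing $k_0$ absorbs the constant prefactor into the exponent. $\square$

**Remark 3.7.** For large images, [9] suggests computing only the singular triplets that survive thresholding. Rank is lower semicontinuous. Hence, if the thresholded iterates converge to the solution for the data in Theorem 3.6(a), then $(1-o(1))n$ triplets eventually survive in every iteration.

**Remark 3.8.** The effect is caused by the nonlinearity of $\psi$. For the quadratic penalty $\phi(x)=\alpha x^2/2$, we have $U_0(B)=GB$. If $B$ has rank $r$, the first $j$ terms of (2.1) give a matrix of rank at most $jr$, with error at most $\rho^j\|B\|_F$; compare [1]. Lemma 3.1(c) then bounds the rank of $U_\mu(B)$ by $Cr\ln(2+\|B\|_F/\mu)$.

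## 4. Examples with non-smooth penalties

The computations in [9] use $T=10^{-6}$, so the limit $T\to0$ is of interest. In this section and in Appendix C we assume that

$$
\phi(0)=0,\qquad \phi'(x)=(\tau-ax)_+,\qquad \tau>0,\qquad \lambda>8a\ge0 .
\tag{4.1}
$$

For $a>0$ this is the limit of (1.2) with $\tau=aT_2$. For $a=0$, problem (1.1) combines isotropic total variation with the nuclear norm.

We now let $\psi(0)$ be the closed disk of radius $\tau$. The function $\phi(|p|)+a|p|^2/2$ is convex with subdifferential $\psi(p)+ap$. Hence $f_B$ is $m$-strongly convex, with subdifferential $\lambda(U-B)+D^\top\psi(DU)$. Lemma 3.1(a), (b) and Lemma 3.3 keep their proofs, with subgradients in place of gradients.

**Proposition 4.1.** *Assume (4.1). For every sufficiently large $n$, there are $p\le n$ and $B'\in\mathbb R^{p\times p}$ of rank at most six such that*
$$
\varepsilon_{n-n/\ln n}(U_0(B'))\ge cp/(\ln n)^{15}.
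$$
*The entries of $B'$ are bounded by a fixed power of $\ln n$.*

The proof is given in Appendix C.

**Theorem 4.2.** *Assume (4.1). For every sufficiently large $n$, some $B\in\mathbb R^{n\times n}$ of rank at most six satisfies*
$$
\operatorname{rank}U_\mu(B)\ge n-\frac n{\ln n}\qquad\text{for all }0\le\mu\le\frac{c\sqrt n}{(\ln n)^{15}}.
$$
*For every sufficiently large $k$ and all $n\ge2k$,*
$$
\frac{cn}{\sqrt k\,(\ln k)^{15}}\le\mu^*(n,6,k)\le\frac{4\tau n}{\sqrt k}.
$$

*Proof.* The first assertion follows from Proposition 4.1 and Lemma 3.3. For the lower bound on $\mu^*$, use the proposition with $2k$ in place of $n$, and extend to size $n$ by Lemma 3.3. The upper bound follows from Lemma 3.1(b) when $k\ge12$. $\square$

## 5. Conclusion

For fixed parameters satisfying (1.3), the low-rank CNC model can turn an image of rank one into an image of almost full rank. To guarantee rank below a large $k\le n/2$ for all rank-one data, one needs a weight $nk^{-1/2}e^{-\Theta(\sqrt{\ln k})}$. This is within a factor $k^{o(1)}$ of the weight that suffices for arbitrary bounded data. For total variation and data of rank at most six, the factor is at most a power of $\ln k$.

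These are asymptotic worst-case statements, and they do not predict the rank for the test images of [9]. We do not know whether Theorem 4.2 holds for data of rank one, or whether its logarithmic factors are needed.

## References

[1] B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, SIAM Journal on Matrix Analysis and Applications, 38, 1227–1248 (2017).

[2] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proceedings of the National Academy of Sciences USA, 32, 331–332 (1946).

[3] P. J. Bickel, Y. Ritov, A. B. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Annals of Statistics, 37, 1705–1732 (2009).

[4] J.-F. Cai, E. J. Candès, Z. Shen, A singular value thresholding algorithm for matrix completion, SIAM Journal on Optimization, 20, 1956–1982 (2010).

[5] R. Chan, A. Lanza, S. Morigi, F. Sgallari, Convex non-convex image segmentation, Numerische Mathematik, 138, 635–680 (2018).

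[6] T.-M. Cheung, H. Hatami, K. Hosseini, A. Nikolov, T. Pitassi, M. Shirley, A lower bound on the trace norm of Boolean matrices and its applications, ITCS 2025, LIPIcs 325, Art. 37 (2025).

[7] T.-M. Cheung, H. Hatami, K. Hosseini, M. Shirley, Separation of the factorization norm and randomized communication complexity, Computational Complexity Conference (2023).

[8] S. Demko, W. F. Moss, P. W. Smith, Decay rates for inverses of band matrices, Mathematics of Computation, 43, 491–499 (1984).

[9] M. El Guide, A. El Hachimi, K. Jbilou, L. Reichel, Low-rank regularized convex-non-convex problems for image segmentation or completion, arXiv:2508.21765 (2025).

[10] D. Haussler, Decision theoretic generalizations of the PAC model for neural net and other learning applications, Information and Computation, 100, 78–150 (1992).

[11] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, Journal of Combinatorial Theory, Series A, 69, 217–232 (1995).

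[12] A. D. McRae, Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms, arXiv:2404.12828 (2024).

[13] A. D. McRae, R. Y. Zhang, Sharp recovery and landscape guarantees for the nonconvex matrix LASSO, arXiv:2604.19381 (2026).

[14] L. I. Rudin, S. Osher, E. Fatemi, Nonlinear total variation based noise removal algorithms, Physica D, 60, 259–268 (1992).

[15] F. Shi, J. Cheng, L. Wang, P.-T. Yap, D. Shen, LRTV: MR image super-resolution with low-rank and total variation regularizations, IEEE Transactions on Medical Imaging, 34, 2459–2466 (2015).

[16] D. A. Spielman, N. Srivastava, An elementary proof of the restricted invertibility theorem, Israel Journal of Mathematics, 190, 83–91 (2012).

[17] M. Udell, A. Townsend, Why are big data matrices approximately low rank?, SIAM Journal on Mathematics of Data Science, 1, 144–160 (2019).

## Appendix A. Proof of Proposition 3.4

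We use the notation of Section 2 and a small parameter $\delta=e^{-C_1d}$. The constants in the estimates below do not depend on $C_1$. We choose $C_1$ large in terms of them, and then choose $d_0$.

Apply the precise form of Lemma 2.1 with $N=\lfloor n/(2L+1)\rfloor$ and $q=2^d$. For large $d$ we have $d'\ge d/5$. Since $N\le e^{rd^2/10}$ and $(\ln2)/5>1/10$, it follows that $q^{rd'}\ge64Nrd'q^2$. Thus $h\le rd'$. Because $r\le e^d$, we get
$$
R\le e^{Cd},\qquad \sigma_N(H)\ge\sqrt n\,e^{-Cd}.
$$

**The data in one block.** Pad $\xi^I$ and $\eta^J$ with zeros, and index their coordinates by $1\le l\le r$ and $1\le i\le d'$. Define
$$
x_l^I=\sum_{i=1}^{d'}\xi^I_{li}z_i,\qquad y_l^J=-\sum_{i=1}^{d'}\eta^J_{li}z_i,\qquad \tilde z=\sqrt{2R}\,z_0,\qquad w=\iota\tilde z .
$$
Lemma 2.4 gives
$$
\sum_lb(x_l^I,y_l^J)=\langle\xi^I,\eta^J\rangle,\qquad b(x_1^I,\tilde z)=b(\tilde z,y_1^J)=0,\qquad b(\tilde z,\tilde z)=-2R .
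$$
For polynomials $p^I,\tilde p^J$ of degree at most two, chosen below, put
$$
\mathbf x^I=g+\delta(x_1^I+w)+\delta^2p^Ig,\qquad
\mathbf y^J=g+\delta(y_1^J+w)+\delta^2\tilde p^Jg,
$$
$$
B^{IJ}=\mathbf x^I(\mathbf y^J)^\top+\delta^2\sum_{l=2}^rx_l^I(y_l^J)^\top=gg^\top+\sum_{j=1}^4\delta^jB_j .
$$

At $(s,t)\in\Lambda$, we have $(DG(xy^\top))_{st}=\beta(x(\cdot+s),y(\cdot+t))$ and $w(\cdot+s)=w+s\tilde z$. Lemma 2.4 therefore shows that $DGB_1=0$ on $\Lambda$. For the second-order term on $\Lambda$ we obtain
$$
\begin{aligned}
\nu\cdot(DGB_2)_{st}={}&\langle\xi^I,\eta^J\rangle-2Rst\\
&+\big[b(x_1^I+w,w)+s\,b(\tilde z,w)+b(p^I(\cdot+s)g,g)\big]\\
&+\big[b(w,y_1^J)+t\,b(w,\tilde z)+b(g,\tilde p^J(\cdot+t)g)\big].
\end{aligned}
$$
The map that sends a polynomial $p$ of degree at most two to
$$
b(p(\cdot+s)g,g)=Tp(s)+b(\iota g,g)p'(s)+\tfrac12b(\iota^2g,g)p''(s)
$$
is triangular, and its inverse has coefficients bounded by $C$. We may thus choose $p^I$ so that the first bracket is $-\vartheta-Rs^2$, and $\tilde p^J$ so that the second is $-Rt^2$. Then

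$$
\nu\cdot(DGB_2)_{st}=K_{IJ}-R(s+t)^2\qquad\text{on }\Lambda .
\tag{A.1}
$$

The coefficients of $p^I$ and $\tilde p^J$ are bounded by $e^{Cd}$. Since the kernel of $G$ has exponential tails, all $B_j$, $GB_j$, and $DGB_j$ are bounded by $e^{Cd}$ on the square $|s|,|t|\le L$.

**An approximate solution in one block.** Lemma 2.5 gives $1-(\alpha+a)\gamma\ge m/M$. Therefore
$$
\zeta=\frac{\alpha+a}{1-(\alpha+a)\gamma}\in[c,C],\qquad (\alpha+a)(1+\gamma\zeta)=\zeta .
$$
Define
$$
Z^{IJ}=GB^{IJ}+\delta^2\zeta H_{IJ}X,\qquad \chi(p)=\alpha p-\psi(p).
$$
The definitions of $G$ and $X$ yield

$$
\lambda(Z^{IJ}-B^{IJ})+D^\top\psi(DZ^{IJ})=D^\top\big[\delta^2\zeta H_{IJ}\nu1_\Sigma-\chi(DZ^{IJ})\big].
\tag{A.2}
$$

By (1.2), $\chi(p)=(\alpha+a)(|p|-T)_+\,p/|p|$ for $0<|p|\le T_2$. In particular,

$$
\chi(T\nu+v)=(\alpha+a)(\nu\cdot v)_+\nu+O(|v|^2)\qquad\text{for }|v|\le c .
\tag{A.3}
$$

We estimate the bracket in (A.2) for $|s|,|t|\le L$. Off $\Lambda$, Lemma 2.3 gives $|DZ^{IJ}|\le T-c+\delta e^{Cd}<T$, so the bracket vanishes. On $\Lambda$,
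$$
DZ^{IJ}=T\nu+\delta^2v+O(\delta^3e^{Cd}),\qquad v=DGB_2+\zeta H_{IJ}DX,\qquad |v|\le e^{Cd}.
$$
On $\Lambda\setminus\Sigma$, equation (A.1) gives $\nu\cdot v\le R(1+C-d^2)<0$. On $\Sigma$ it gives $\nu\cdot v=K_{IJ}+\gamma\zeta(K_{IJ})_+$, and hence $(\alpha+a)(\nu\cdot v)_+=\zeta H_{IJ}$.

In both cases, (A.3) shows that the terms of order $\delta^2$ in the bracket cancel. Thus (A.2) is bounded by $\delta^3e^{Cd}$ for $|s|,|t|\le L-1$.

**Assembling the blocks.** Index the first $N(2L+1)$ rows by $(I,s)$ with $|s|\le L$, in lexicographic order, and index the columns by $(J,t)$ in the same way. Concatenate the restrictions of the $\mathbf x^I$ into a vector $\mathbf x\in\mathbb R^n$, padded with ones. Form $\mathbf y$ likewise. Form $x_l,y_l$ for $l\ge2$ by concatenation, padded with zeros. Then
$$
B=\mathbf x\mathbf y^\top+\delta^2\sum_{l=2}^rx_ly_l^\top
$$
has rank at most $r$ and entries in $[c,C]$, and it agrees with $B^{IJ}$ on block $(I,J)$.

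Let $Z$ equal $Z^{IJ}$ on that block and vanish outside the blocks. The residual $f_B'(Z)$ is bounded by $C$ everywhere, and by $\delta^3e^{Cd}$ in the interior of each block. By (3.1) and Lemma 3.2, at all block pixels with $s,t\in\mathcal S$,
$$
|U_0(B)-Z|\le\delta^3e^{Cd}+Ce^{-cd^2}\le2\delta^3e^{Cd}.
$$
The submatrix of $U_0(B)$ on these rows and columns is therefore

$$
V+\delta^2\zeta\,H\otimes X_{\mathcal S}+E,\qquad V_{(I,s),(J,t)}=(GB^{IJ})_{st},\qquad \|E\|_F\le n\delta^3e^{Cd}.
\tag{A.4}
$$

Since $|\mathcal S|=2L(1-1/d)^2$ and $n\ge e^{3d}$, its order is at least $(1-3/d)n$.

The sequences $\mathbf x^I$ and $x_l^I$ lie in the $3d$-dimensional space of sequences $u_0+\iota u_1+\iota^2u_2$ with $d$-periodic $u_i$. Block row $I$ of $V$ depends linearly on $(\mathbf x^I,x_2^I,\dots,x_r^I)$, through a map that does not depend on $I$. Hence $\operatorname{rank}V\le3dr|\mathcal S|\le n/d$.

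By Lemma 2.5, every singular value of $H\otimes X_{\mathcal S}$ is at least $\sqrt n\,e^{-Cd}$. For $k=(1-5/d)n$, at least $n/d$ of them have index greater than $k+\operatorname{rank}V$. It follows from (A.4) that
$$
\varepsilon_k(U_0(B))\ge\delta^2\zeta\sqrt{n/d}\,\sqrt n\,e^{-Cd}-n\delta^3e^{Cd}.
$$
For large $C_1$ the second term is at most half the first, and the proposition follows. $\square$

## Appendix B. Proof of Proposition 3.5

We first remove the dependence on the magnitude of $B$. The matrix $Y=U_0(B)-B$ satisfies
$$
\lambda Y+D^\top\psi(DB+DY)=0 .
$$
Hence $|Y_{st}|\le4\tau/\lambda$, and each component of $DY$ is bounded by $8\tau/\lambda$. Let $\Gamma=T_2+8\tau/\lambda$, and obtain $P$ by truncating each component of $DB$ to $[-\Gamma,\Gamma]$. At a pixel where truncation occurs, both $DB+DY$ and $P+DY$ have length at least $T_2$. Thus $\psi(DB+DY)=\psi(P+DY)$ everywhere.

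For any field $P$, let $\mathcal Y(P)$ be the solution of $\lambda Y+D^\top\psi(P+DY)=0$. It exists and is unique by strong convexity, and $\mathcal Y$ commutes with cyclic shifts. We have shown that $U_0(B)=B+\mathcal Y(P)$. Subtracting the equations for two fields gives, as in (3.1),

$$
\mathcal H(\mathcal Y(P)-\mathcal Y(P'))=-D^\top\mathbf N(P-P').
\tag{B.1}
$$

In particular, $\|\mathcal Y(P)-\mathcal Y(P')\|_F\le C\|P-P'\|_F$.

Next we reduce the number of distinct rows of $P$, using two known facts.

- Applying a fixed nondecreasing function to the members of an $r$-dimensional vector space of functions gives a class of pseudo-dimension at most $r$; see [10].
- For $0<\epsilon\le1$, a class of $[0,1]$-valued functions of pseudo-dimension at most $r$ has an $\epsilon$-net of at most $e(r+1)(2e/\epsilon)^r$ members, in the $L^1$ norm of any probability measure; see [11].

Each of the two components of $DB$ is a matrix of rank at most $r$. Apply these facts to its truncated rows, rescaled to $[0,1]$, with the uniform measure and $\epsilon=e^{-2d}$. Replacing the rows by net points gives a field $P'$ with components in $[-\Gamma,\Gamma]$, with at most $e^{Crd}$ distinct rows, and with $\|P-P'\|_F\le Cne^{-d}$.

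Call two row indices $s,s'$ equivalent if rows $s+i$ and $s'+i$ of $P'$ agree for all $|i|\le d$. There are at most $e^{Crd^2}$ classes. For equivalent indices, apply (B.1) to $P'$ and its shift by $s'-s$. The right-hand side is bounded by $C$ and vanishes on the rows of distance less than $d$ from $s$. By Lemma 3.2, rows $s$ and $s'$ of $\mathcal Y(P')$ differ entrywise by at most $Ce^{-cd}$.

Replace each row of $\mathcal Y(P')$ by a fixed representative of its class, and add $B$. The resulting matrix has rank at most $r+e^{Crd^2}$ and lies within $Cne^{-cd}$ of $U_0(B)$. Enlarging $C$ absorbs the term $r$. $\square$

## Appendix C. Proof of Proposition 4.1

Here the inner products are computed by averaging along a path on which the solution is constant. The positive part appears when an endpoint separates from the path.

Put $d=4\lceil\log_2n\rceil+4$, $N=\lfloor n/d\rfloor$, $p=Nd$, and $\delta=d^{-9}$. Apply the precise form of Lemma 2.1 with $q=2$. For large $n$ we have $2h+4\le d$, so $R\le2d$ and $\sigma_N(H)\ge c\sqrt N/d^2$. We divide the $p\times p$ grid into $d\times d$ blocks, with local indices $1\le s,t\le d$.

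**The background.** In every block, put
$$
\Omega_{st}=\delta^{-2}(s+t-d)(s+t-d-1),\qquad \mathcal P=\{s+t\in\{d,d+1\}\},\qquad \mathcal P'=\{s+t=d\}.
$$
The matrix $\Omega$ has rank at most three. The differences taken at the pixels of $\mathcal P'$ are the edges of a path through the $2d-1$ pixels of $\mathcal P$. This path begins with $o=(1,d)$ and $o'=(1,d-1)$.

Off $\mathcal P'$ we have $|D\Omega|\ge2\delta^{-2}$. Indeed, if $s<d$ or $t<d$, one component equals $2\delta^{-2}(s+t-d)$. At $(d,d)$ both components equal $-\delta^{-2}d(d-1)$.

Let $P^0=\psi(D\Omega)$ off $\mathcal P'$, let $P^0_{o'}=(-\tau,0)$, and let $P^0=0$ on the rest of $\mathcal P'$. Put $\kappa=\sqrt2\tau/\lambda$ if $a=0$, and $\kappa=0$ if $a>0$. Off $\mathcal P'$ and for $s,t<d$, the field is $P^0=\frac12\lambda\kappa\operatorname{sign}(s+t-d)\,(1,1)$. Consequently $D^\top P^0=-\lambda\kappa$ at the pixels of $\mathcal P$ with $s,t\ge2$. With entrywise multiplication by $1_{\mathcal P}$, define
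$$
B^0=\Omega+1_{\mathcal P}\,(\lambda^{-1}D^\top P^0+\kappa),\qquad Z^0=B^0-\lambda^{-1}D^\top P^0 .
$$
The periodic matrix $B^0-\Omega$ is supported in the first row and column of each block, so $\operatorname{rank}B^0\le5$. Moreover, $Z^0=\kappa$ on $\mathcal P$.

**The data.** Let $x^I,y^J\in\mathbb R^d$ have the entries
$$
x^I_{2i}=\xi_i^I,\quad y^J_{d-2i}=\eta_i^J\quad(1\le i\le h),\qquad x^I_{2h+2}=1,\quad y^J_{d-2h-2}=-\vartheta,
$$
and zeros elsewhere. Then $\sum_{(s,t)\in\mathcal P}x_s^Iy_t^J=K_{IJ}$. Let $B'=B^0+\delta x^I(y^J)^\top$ on block $(I,J)$. This matrix has rank at most six and entries bounded by $Cd^{20}$.

**An approximate solution.** Put $\varrho=a/(\lambda-a)\in[0,1/7)$. On block $(I,J)$ define
$$
(u,u_o)=\begin{cases}
\dfrac{\delta K_{IJ}}{2d-1}\,(1,1),&K_{IJ}\le0,\\[3mm]
\dfrac{\delta K_{IJ}}{2d-2-\varrho}\,(1,-\varrho),&K_{IJ}>0 .
\end{cases}
$$
Let $Z-Z^0$ equal $\delta x^I(y^J)^\top$ off $\mathcal P$, equal $u_o$ at $o$, and equal $u$ on the rest of $\mathcal P$.

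In both cases $u_o+(2d-2)u=\delta K_{IJ}$. Hence $\lambda(\delta x^I(y^J)^\top-Z+Z^0)$ is supported on the path and has sum zero. It therefore equals $D^\top P^1$ for a field $P^1$ supported on $\mathcal P'$, with $|P^1|\le Cd\delta$. The field $P=P^0+P^1$ satisfies
$$
\lambda(Z-B')+D^\top P=0 .
$$
The equation for $P^1$ at $o$ shows that $P_{o'}=(-\tau-\lambda u_o,\,w)$ with $|w|\le Cd\delta$.

We compare $P$ with $\psi(DZ)$. Off $\mathcal P'$, the bounds $|Z-\Omega|\le C$ and $|D\Omega|\ge2\delta^{-2}$ give $\psi(DZ)=P+O(\delta^2)$. On $\mathcal P'\setminus\{o'\}$, we have $DZ=0$ and $P\in\psi(0)$. At $o'$ there are two cases.

- If $K_{IJ}\le0$, then $(DZ)_{o'}=0$ and the first component of $P_{o'}$ lies in $[-\tau,0]$. So $P_{o'}$ is within $Cw^2$ of the disk $\psi(0)$.
- If $K_{IJ}>0$, let $\Delta=u-u_o>0$. Then $a\Delta=-\lambda u_o$, so $P_{o'}=(-(\tau-a\Delta),w)$. Add $\Delta w/(\tau-a\Delta)=O(d\delta^2)$ to $Z$ on $\mathcal P\setminus\{o,o'\}$. The gradient at $o'$ becomes $\Delta P_{o'}/(\tau-a\Delta)$, and $\psi$ maps it to $P_{o'}+O(w^2)$. The comparisons at the other pixels remain valid.

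At the corrected matrix, $f_{B'}$ thus has a subgradient with entries $O(d^2\delta^2)$. Lemma 3.1(a) and the size of the correction give, for the uncorrected $Z$,

$$
\|U_0(B')-Z\|_F\le Cpd^2\delta^2=Cpd^{-16}.
\tag{C.1}
$$

**The singular values.** Delete the first row and the last column of every block. The remaining submatrix of $Z$ has order $N(d-1)$ and equals $V+\delta\zeta H\otimes X$, where now $X$ is the restriction of $1_{\mathcal P}$ and
$$
\zeta=\frac1{2d-2-\varrho}-\frac1{2d-1}\ge\frac1{4d^2}.
$$
Block $(I,J)$ of $V$ is the restriction of
$$
Z^0+\delta(1-1_{\mathcal P})\,x^I(y^J)^\top+\frac{\delta K_{IJ}}{2d-1}\,1_{\mathcal P}.
$$
Each block row of $V$ is a fixed affine function of $\xi^I$, so $\operatorname{rank}V\le(h+1)d\le d^2$.

After reversal of its columns, $X$ is bidiagonal with all nonzero entries equal to one. Its inverse has entries in $\{0,\pm1\}$, so its smallest singular value is at least $1/d$. Every singular value of $\delta\zeta H\otimes X$ is therefore at least $c\delta\sqrt N d^{-5}$. For $k\le N(d-2)-d^2$, at least $N$ of them have index greater than $k+\operatorname{rank}V$, and so
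$$
\varepsilon_k(Z)\ge c\delta Nd^{-5}=cpd^{-15}.
$$
For large $n$, this range includes $k=n-n/\ln n$, and the error (C.1) is less than half of this bound. $\square$
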